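\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,booktabs}
\newcommand{\naf}{\mathit{not}\ }
\newcommand{\ok}{\otimes_{\mathrm k}}
\newcommand{\T}{\mathscr T}
\newcommand{\PP}{\mathcal P}
\newcommand{\from}[1]{\stackrel{#1}{\longleftarrow}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\seeapp}{\smallskip\noindent\textbf{Proof:} See the Appendix.\medskip}

\begin{document}

\title{Weight Thresholds for the Convergence of Nonmonotonic Iteration in Unified Answer Set Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence of the iterative answer set computation of Paul, Ray and Saha is studied for finite ground programs that do not need the knowledge aggregation operator. Suppose that bodies have at most $k$ literals, that each atom has at most $m$ rules other than facts, and that the weights of these rules are at most $w<1$. For $(k,m)\neq(2,2)$, the iteration converges to a unique answer set, for all such programs and all starting values, if and only if
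\[
w\le\min\Big\{\frac1m,\ \frac{(km+1)^{km-1}}{(km)^{km}}\Big\}.
\]
For $(k,m)=(2,2)$ the threshold is only located between $10/21$ and $125/256$. Sufficiency follows from a condition on the gains of cycles, which allows disjunctions and both negations. For $k\ge2$ and $w$ above the displayed bound, approximating an answer set to a small constant accuracy is PPAD-hard.
\end{abstract}

\section{Introduction:}

Answer set programming \cite{GL} describes nonmonotonic inference by rules with negation-as-failure, and its fuzzy version \cite{VDV} lets atoms be true to a degree. Unified Answer Set Programming (UnASP), introduced by Paul, Ray and Saha \cite{PRS}, assigns a sub-interval of $[0,1]$ to every atom and so represents uncertainty as well. Bodies are evaluated with the product t-norm, and rules with a common head are joined by the product t-conorm. Cyclic programs are solved by a fixed point method called nonmonotonic iteration (NMI).

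The main convergence results of \cite{PRS} for programs with negation-as-failure are its Theorems 7 and 8. The first treats one simple cycle of gain less than $1$. The second treats interconnected cycles. It admits no disjunction, and it requires a path with $k$ varying conjuncts to have gain less than $1/(k+2)$. No general bound is given for disjunctions, and necessary conditions are left open.

The closest results elsewhere are also sufficient conditions. Madrid and Ojeda-Aciego \cite{MO} and Cornejo, Lobo and Medina \cite{CLM} prove uniqueness of stable models for product-based programs with small weights. There, rules with a common head are joined by a supremum, which unlike the t-conorm cannot amplify errors. Mossakowski and Neuhaus \cite{MN} and Potyka \cite{Po} give convergence conditions for weighted argumentation graphs in terms of indegrees and Lipschitz constants. These arguments rest on contraction in the maximum norm of the truth values. For a rule that depends negatively on $d$ other rules, such contraction requires a weight below $1/d$.

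Here errors are measured in the angle $\arcsin\sqrt x$, where $x$ is an endpoint of the value of a \emph{rule}. This is the classical angular transformation of statistics. The idea of changing coordinates to reach a sharp threshold is borrowed from the study of correlation decay \cite{RSTVY,LLY,SSSY}, and the pairing of such a threshold with a hardness result follows the pattern of Weitz \cite{We} and Sly \cite{Sly}. The number $(d+1)^{d-1}/d^d$ is known as the point where the scalar recursion $x\mapsto w(1-x)^d$ loses stability; it appears, for instance, in the work of Holroyd and Martin on games on trees \cite{HM}. What has to be found for UnASP is the worst case among all bodies that mix positive and negative occurrences of disjunctively defined atoms. This is done in Lemma 1.

The contributions are listed below. Programs are finite and ground, and in the first three items no atom $a$ has rules for both $a$ and $\neg a$.

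$\bullet$ The gain condition for one simple cycle is extended to arbitrary dependency graphs, with disjunctions and both negations (Theorem 1).

$\bullet$ For paths that are products of a constant and $k+1$ literals of chosen atoms, the bound $1/(k+2)$ is multiplied by $(1+\frac1{k+1})^{k+1}$, a factor between $2$ and $e$. The new bound is best possible (Corollary 1).

$\bullet$ For bodies of at most $k$ literals and at most $m$ non-fact rules per atom, the exact weight threshold for convergence from all starting values is found, for every $(k,m)\ne(2,2)$. For $k\ge2$, apart from that pair, it separates polynomial time approximation from PPAD-hardness (Theorems 2 and 3).

$\bullet$ With $t$ knowledge aggregation operators, and under the same sufficient conditions, there are at most $2^t$ answer sets. This bound is attained (Theorem 4).

Sections 2 to 4 recall the framework. Section 5 states the results, and Section 6 applies them to a small rule base. All proofs are collected in the Appendix.

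\section{Intervals and logical operators}

The truth space $\T$ consists of the closed sub-intervals of $[0,1]$. An interval $[x,x]$ is \emph{exact}. The connectives of \cite{PRS} are
\begin{align*}
[x_1,x_2]\wedge[y_1,y_2]&=[x_1y_1,\ x_2y_2],\\
[x_1,x_2]\vee[y_1,y_2]&=[1-(1-x_1)(1-y_1),\ 1-(1-x_2)(1-y_2)],\\
\neg[x_1,x_2]&=[1-x_2,\ 1-x_1],\\
\naf[x_1,x_2]&=[1-x_1,\ 1-x_1].
\end{align*}
The knowledge aggregation $x\ok y$ is the narrower of $x$ and $y$, or their common value if $x=y$. It has no value in $\T$ for distinct intervals of equal width.

\section{Syntax}

A literal is an atom $a$ or its negation $\neg a$. A program is a finite family of ground rules
\[
r:\ l\from{[w_{r,1},w_{r,2}]}b_1,\dots,b_j ,
\]
where $l$ is a literal and each \emph{body literal} $b_i$ is a literal, possibly preceded by \emph{not}. Constant conjuncts are multiplied into the weight. A rule is a \emph{fact} if $j=0$ and is \emph{proper} otherwise. Rules and body literals may be repeated, and are counted with multiplicity. A program without $\neg$ is \emph{normal}.

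The rules \emph{for} $a$ are those with head $a$ or $\neg a$. As in \cite{PRS}, an atom without rules receives a fact of weight $[0,1]$. An atom is \emph{contested} if both $a$ and $\neg a$ are heads. A program without contested atoms is \emph{$\ok$-free}.

\head{Definition 1:} Let $k,m\ge1$. A proper rule has \emph{type} $(k,m)$ if it has at most $k$ body literals and each atom in its body has at most $m$ proper rules. The class $\PP(k,m,w)$ consists of the $\ok$-free programs in which every rule has at most $k$ body literals, every atom has at most $m$ proper rules, and every proper rule has $w_{r,2}\le w$. Facts are unrestricted in number and in weight.

\section{Declarative Semantics}

We use the semantics of transformed programs, on which the computation in \cite[Section 5]{PRS} is based. An interpretation $I$ maps atoms to $\T$, and $I(\neg a)=\neg I(a)$. The value of a rule is the conjunction of its weight and its body literals. Let $J_I(l)$ be the disjunction of the values of the rules with head $l$.

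\head{Definition 2:} $I$ is a \emph{supported model} if, for every atom $a$, the interval $I(a)$ equals $J_I(a)$, $\neg J_I(\neg a)$ or $J_I(a)\ok\neg J_I(\neg a)$, according as only $a$, only $\neg a$, or both are heads. The \emph{reduct} $P^I$ replaces each $\naf l$ by its value under $I$. An \emph{answer set} of $P$ is a supported model $I$ of $P^I$ such that no other supported model of $P^I$ is at least as wide on every atom.

\medskip
Every answer set is a supported model of $P$. Conversely, a supported model $I$ of $P$ is an answer set whenever $P^I$ has only one supported model. Every $\ok$-free program has a supported model by Brouwer's theorem, because the interpretations form a compact convex set and the connectives are continuous. Answer sets need a separate argument.

\head{Example 1:} Take $a\leftarrow a$ and $a\leftarrow\naf a$, both of weight $[1,1]$. If $I(a)\ne[1,1]$, the only supported model of the reduct is $[1,1]$. If $I(a)=[1,1]$, the reduct has the wider supported model $[0,1]$. So this normal program has no answer set. In particular, Theorem 1 of \cite{PRS} needs a further hypothesis, and it is not used here.

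\section{Convergence of the iterative computation:}

\subsection{NMI iteration:}

Let $P$ be $\ok$-free. Its dependency graph has an edge $b\to a$ when the atom $b$ occurs in the body of a rule for $a$. The edge is \emph{positive} if some such occurrence is not under \emph{not}. An \emph{assumption set} is a set of \emph{chosen} atoms that meets every cycle. In \cite{PRS} it is taken as small as possible; the convergence results below hold for every choice.

One \emph{sweep} substitutes the current values of the chosen atoms into all bodies and evaluates the resulting acyclic program. This gives new values to all atoms. NMI iteration repeats sweeps from some starting values. The \emph{standard start} gives $[0,1]$ to each chosen atom. The distance between interpretations is the largest difference between corresponding endpoints.

\subsection{The endpoint graph and its gains:}

For a proper rule $r$ and $i\in\{1,2\}$, call $v=(r,i)$ a \emph{node}. Let $x_v$ be the $i$-th endpoint of the value of $r$, and put $w_v=w_{r,i}$. When an atom $b$ is evaluated from its rules, each endpoint of a body literal over $b$ takes one of the forms
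\begin{equation}\label{eq:factor}
(1-\alpha)\prod_s(1-x_{s,j})\qquad\text{or}\qquad 1-(1-\alpha)\prod_s(1-x_{s,j}).
\end{equation}
Here $j\in\{1,2\}$, the index $s$ runs over the proper rules for $b$, and $\alpha\in[0,1]$ comes from the facts for $b$. So the value at $v$ is computed by a function $f_v=w_vF_v$, where $F_v$ is a product of factors (\ref{eq:factor}). We give each factor its own arguments, so several arguments of $f_v$ may belong to the same node. Then $f_v$ is affine in each argument and maps a unit cube into $[0,1]$.

\head{Definition 3:} The \emph{endpoint graph} has an edge $u\to v$ if some argument of $f_v$ belongs to $u$. The node $v$ is \emph{damped} if $f_v$ omits at least one of the values $0$ and $1$ on its cube. In particular, $v$ is damped if $w_v<1$.

\medskip
Put
\[
c_d=\frac{(d+1)^{d-1}}{d^d},\qquad \theta^*(k,m)=\min\Big\{\frac1m,\ c_{km}\Big\}.
\]
Let $\theta(k,m)=\theta^*(k,m)$, with the single exception $\theta(2,2)=10/21$. Some values of $\theta^*$ are shown below.
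\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $k=1$ & $k=2$ & $k=3$ & $k=4$\\ \midrule
$m=1$ & $1$ & $3/4$ & $16/27$ & $125/256$\\
$m=2$ & $1/2$ & $125/256$ & $0.360\ldots$ & $0.285\ldots$\\
$m=3$ & $1/3$ & $1/3$ & $0.258\ldots$ & $0.201\ldots$\\ \bottomrule
\end{tabular}
\end{center}

\head{Definition 4:} Fix a type for each proper rule. The \emph{gain} of a node $v$ whose rule has type $(k,m)$ is
\[
\gamma_v=\begin{cases}w_v/\theta(k,m)&\text{if }w_v\le\theta(k,m),\\ km\,w_v&\text{otherwise.}\end{cases}
\]
The gain of a simple cycle of the endpoint graph is the product of the gains of its nodes.

\medskip
For a differentiable function $F$ on an open unit cube, write
\[
L(F)=\sum_i\sqrt{x_i(1-x_i)}\ \Big|\frac{\partial F}{\partial x_i}\Big| .
\]

\head{Lemma 1} If the rule of $v$ has type $(k,m)$, then $F=F_v$ satisfies, on the open cube,
\[
L(F)^2\le F\Big(\frac1{\theta(k,m)}-F\Big)\qquad\text{and}\qquad L(F)^2\le km\,F(1-F).
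\]

\seeapp

On any unit cube let $\delta(z,z')=\max_i|\arcsin\sqrt{z_i}-\arcsin\sqrt{z_i'}|$. Then $\lVert z-z'\rVert_\infty\le\delta(z,z')\le\pi/2$.

\head{Lemma 2} For every node $v$ and all $z,z'$ in the cube of $f_v$,
\[
\delta\big(f_v(z),f_v(z')\big)\le\sqrt{\gamma_v}\ \delta(z,z').
\]
If the two sides are equal and positive, then $v$ is not damped.

\seeapp

\subsection{Conditions for convergence:}

\textbf{1. Arbitrary programs without $\ok$:}

\head{Theorem 1} Let $P$ be $\ok$-free. Suppose that every simple cycle of its endpoint graph has gain at most $1$, and that each one of gain exactly $1$ contains a damped node. Then $P$ has exactly one supported model, and this is its unique answer set. NMI iteration converges to it for every assumption set and all starting values. If all simple cycles have gain less than $1$, the convergence is geometric.

\seeapp

This contains Theorem 7 of \cite{PRS}. On a single cycle with constant conjuncts and disjuncts, all rules have type $(1,1)$, so $\gamma_v=w_v\le1$. An undamped node then computes $x$ or $1-x$. A cycle of undamped nodes would make an endpoint of the chosen atom depend on an endpoint from the previous sweep with slope $\pm1$. The hypothesis of that theorem excludes this.

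\head{2. Conjunctive paths:}

\head{Corollary 1} Let $P$ be $\ok$-free. Suppose that one sweep computes each chosen atom $a$ as the conjunction of a constant $[G_{a,1},G_{a,2}]$ and $k_a+1$ body literals over the previous values of chosen atoms. Suppose also that, for each such $a$, $G_{a,2}<1$ and
\[
G_{a,2}\le c_{k_a+1}=\Big(1+\frac1{k_a+1}\Big)^{k_a+1}\frac1{k_a+2}.
\]
Then NMI iteration converges to the same fixed point from all starting values. For $k_a\ge1$ the constant $c_{k_a+1}$ cannot be increased.

\seeapp

Theorem 8 of \cite{PRS} requires a gain below $1/(k_a+2)$. It is worded for more general side conjuncts, but its proof treats them as independent variables. The next example shows that some restriction of this kind is necessary.

\head{Example 2:} Take $b_0\leftarrow\naf a$ and $b_i\leftarrow b_{i-1},b_{i-1}$ for $1\le i\le4$, all of weight $[1,1]$, and $a\leftarrow b_4$ of weight $[0.16,0.16]$. The path of $a$ has four varying side conjuncts and gain $0.16<1/6$. Its iteration is $x\mapsto0.16(1-x)^{16}$. Since $0.16>c_{16}\approx0.155$, it oscillates from the standard start, by Case A in the proof of Theorem 3.

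\head{3. Programs with a common bound on the weights:}

\head{Theorem 2} Let $0<w<1$ and $w\le\theta(k,m)$. Every program in $\PP(k,m,w)$ has a unique supported model, which is its unique answer set. NMI iteration converges to it for every assumption set and all starting values. Moreover:

i. If $w<\theta(k,m)$, the error after $n$ sweeps is at most $\frac{\pi m}{2}\big(w/\theta(k,m)\big)^{(n-1)/2}$.

ii. In all cases, the number of sweeps needed for error $\epsilon>0$ is bounded in terms of $k,m,w,\epsilon$ alone. For fixed values of these and rational weights, the answer set can be approximated within $\epsilon$ in polynomial time.

\seeapp

\head{Theorem 3} Let $\theta^*(k,m)<w<1$.

i. Some normal program in $\PP(k,m,w)$ has several supported models, so the outcome of NMI iteration depends on the start.

ii. If $k\ge2$, some normal program in $\PP(k,m,w)$ has several answer sets. On another, NMI iteration with the smallest assumption set does not converge from the standard start.

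iii. If $k\ge2$, there is $\epsilon=\epsilon(k,m,w)>0$ for which it is PPAD-hard to find an interpretation within $\epsilon$ of an answer set of a given program in $\PP(k,m,w)$. This holds for normal programs with exact rational weights and no cycle of positive edges, all of which have answer sets.

\seeapp

Theorems 2 and 3 determine the threshold for every pair except $(2,2)$. For that pair they leave open the range $10/21<w\le125/256$, roughly $0.476<w\le0.488$.

\head{4. Programs with $\ok$:}

A \emph{selection} of $P$ is a program obtained by deleting, for each contested atom $a$, either all rules with head $a$ or all rules with head $\neg a$. Theorem 9 of \cite{PRS} uses this case distinction for one $\ok$ on one simple cycle. With Theorem 1 it applies to any dependency graph.

\head{Theorem 4} Let $P$ have $t$ contested atoms, and let each of its $2^t$ selections satisfy the hypothesis of Theorem 1. This holds, for example, if they all lie in $\PP(k,m,w)$ with $w<1$ and $w\le\theta(k,m)$. Then every answer set of $P$ is the limit of NMI iteration on some selection, so $P$ has at most $2^t$ answer sets. For every $t$ and every $0<w<1$, the bound is attained by a program whose selections lie in $\PP(1,1,w)$.

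\seeapp

\section{Application:}

Clinical decision support is the use proposed for UnASP in \cite{PRS}. Competing diagnoses lead to interlocking cycles, as in
\begin{align*}
r_1&:\ \mathit{flu}\from{[0.6,0.75]}\mathit{fever},\ \naf\mathit{cold}, &
r_3&:\ \mathit{fever}\from{[0.9,1]}\mathit{flu},\\
r_2&:\ \mathit{cold}\from{[0.5,0.7]}\neg\mathit{fever},\ \naf\mathit{flu}, &
f&:\ \mathit{fever}\from{[0.3,0.5]}.
\end{align*}
This program has several cycles and a disjunction, and Theorems 7 and 8 of \cite{PRS} do not cover it. Rules $r_1$ and $r_2$ have type $(2,1)$ and $r_3$ has type $(1,1)$, so all gains are at most $1$. Every cycle passes through a node of $r_1$ or $r_2$, and these nodes are damped. By Theorem 1 the iteration converges to the unique answer set. The argument does not depend on the weight of the fact $f$, so one check of the rules serves for every patient.

\section{Conclusion:}

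For $\ok$-free programs, the weight bound $\min\{1/m,c_{km}\}$ is necessary and sufficient for convergence from all starting values on the whole class $\PP(k,m,w)$, where $w<1$ and $(k,m)\ne(2,2)$. Its two terms reflect two ways of failing: self-support through disjunctions, and oscillation through negation. Two questions remain open. One is the exact threshold for $(2,2)$. The other is whether, for $k=1$ and $m\ge2$, the standard start alone tolerates weights above $1/m$.

\section{Appendix:}

$\bullet$ \textbf{Proof of Lemma 1:} Write $M=1/\theta(k,m)$. Then $M\ge m\ge1$ and $M\ge1/c_{km}$.

\head{Step 1: inequalities for products.} Let $t_1,\dots,t_n\ge0$, $S=\sum t_i$ and $\Pi=\prod(1+t_i^2)$. We claim that
\begin{equation}\label{eq:tan}
\Pi\ge(1+u)^{n-1}\big(1-(n-1)u+S^2/n\big)\qquad(0\le u\le1/n).
\end{equation}
We use the standard device of separating large and small terms. Put $a_i=(t_i^2-u)/(1+u)>-1$, let $I=\{i:a_i\ge0\}$, and let $J$ be the complement of $I$. Put
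\[
b=1-(n-1)u>0,\qquad X=\sum_It_i^2+|J|u,\qquad Y=\sum_Jt_i^2+|I|u .
\]
For numbers $a_i>-1$ of one sign we have $\prod(1+a_i)\ge1+\sum a_i$. Hence
\[
\Pi\ge(1+u)^n\Big(1+\sum_Ia_i\Big)\Big(1+\sum_Ja_i\Big)=(1+u)^{n-2}(b+X)(b+Y).
\]
By Cauchy--Schwarz, $XY\ge uS^2$ and $X+Y\ge S^2/n+nu$. Since $b+nu=1+u$, we get $(b+X)(b+Y)\ge(1+u)(b+S^2/n)$. This proves (\ref{eq:tan}).

The choices $u=0$ and $u=1/n$ give
\begin{equation}\label{eq:two}
\Pi\ge1+S^2/n,\qquad \Pi\ge c_n(1+S^2).
\end{equation}
Next, for $n\ge2$, $\lambda\ge1$ and $s=n+\frac12$,
\begin{equation}\label{eq:exp}
e\,(\lambda+S^2)/\Pi\le s\,e^{\lambda/s}.
\end{equation}
If $\lambda>n$, the left side is at most $e\lambda$ by (\ref{eq:two}), and $ey\le e^y$ with $y=\lambda/s$ gives the claim. If $\lambda\le n$, take $u=(n-\lambda)/(n(n-1))\le1/n$ in (\ref{eq:tan}). This gives
\[
(\lambda+S^2)/\Pi\le n(1+u)^{1-n}=(\lambda+n^2u)(1+u)^{-n}.
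\]
Now $\log(1+u)\ge2u/(2+u)\ge nu/s$. So the last expression is at most $s\,e^{\lambda/s}\,ye^{-y}$ with $y=(\lambda+n^2u)/s$, and (\ref{eq:exp}) follows.

Finally, the trapezoid bound gives $d\log(1+1/d)\le1-1/(2d+2)$. Therefore
\begin{equation}\label{eq:cd}
e/c_d=e\,(d+1)(1+1/d)^{-d}\ge(d+1)e^{1/(2d+2)}\ge d+\tfrac32 .
\end{equation}

\head{Step 2: removing the facts.} For a group of between $1$ and $m$ variables, let $\nu=\prod(1-x_i)$. Call $\nu$ a \emph{negative} factor and $1-\nu$ a \emph{positive} factor. Each expression (\ref{eq:factor}) is a convex combination of such a factor and the constants $0$ and $1$, or of the constants alone. So $F_v$ is a convex combination of $0$, $1$ and products of at most $k$ such factors in disjoint variables. The functional $L$ is convex, and $\sqrt{F(M-F)}$ and $\sqrt{F(1-F)}$ are concave in $F$. The constants satisfy both inequalities of the lemma, so it suffices to treat one product $F=\ell_1\cdots\ell_k$. Missing factors are taken to be $1$.

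Put $D_j=L(\ell_j)/\ell_j$. Then $L(F)=F\sum_jD_j$, and the first inequality of the lemma reads
\begin{equation}\label{eq:Q}
Q:=\ell_1\cdots\ell_k\,\Big(1+\big(\textstyle\sum_jD_j\big)^2\Big)\le M .
\end{equation}

\head{Step 3: a single factor.} Consider a factor $\ell\in\{\nu,1-\nu\}$, with $D=L(\ell)/\ell$. Put $t_i=\sqrt{x_i/(1-x_i)}$, $T=\sum t_i$ and $R=\prod(1+t_i^2)=1/\nu$. Then $L(\ell)=\nu T$. So a negative factor has $D=T$, and in both cases
\[
L(\ell)^2=m\,g\,\ell(1-\ell),\qquad\text{where } g=\frac{T^2}{m(R-1)} .
\]
By (\ref{eq:two}) we have $g\le1$, that is,
\begin{equation}\label{eq:any}
1/\ell\ge1+D^2/m .
\end{equation}
Multiplying over the factors and using (\ref{eq:two}) again gives $1/F\ge1+(\sum D_j)^2/(km)$. This is the second inequality of the lemma.

Suppose that a positive factor has $\ell\ge1/2$. Then $1<1/\ell\le R$, so we can multiply all $t_i$ by some $\rho\in(0,1]$ to make $R$ equal to $1/\ell$. This multiplies $T^2$ by $\rho^2$ and $R-1$ by at most $\rho^2$, so $g$ does not decrease. We obtain a negative factor with the same value $\ell$ and with $D$ at least as large. In proving (\ref{eq:Q}) we may therefore assume that \emph{every positive factor has $\ell<1/2$}.

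For such a factor $R<2$, so all $t_i<1$. Pad the $t_i$ with zeros to $m$ terms. Since $\log(1+t^2)$ is convex on $[0,1]$, Jensen's inequality gives $T^2\le m^2(R^{1/m}-1)$. The inequality of the means and Bernoulli's inequality then give
\begin{equation}\label{eq:g}
g\le\frac{m}{\sum_{j=0}^{m-1}R^{j/m}}\le(1-\ell)^{\frac{m-1}{2m}}\le1-\frac{m-1}{2m}\,\ell .
\end{equation}
Hence
\[
\frac1\ell-\frac{D^2}m=1+(1-g)\frac{1-\ell}\ell\ge\frac{5m-1}{4m}.
\]
For $m=2$, the first bound in (\ref{eq:g}) is $g\le2/(1+\sqrt R)$. As $(1-\ell)/\ell=1/(R-1)$, it gives the better estimate $1+(1+\sqrt R)^{-2}\ge1+(1+\sqrt2)^{-2}>7/6$. For $m\ge3$ we have $(5m-1)/(4m)\ge7/6$. Thus for $m\ge2$ every positive factor satisfies
\begin{equation}\label{eq:beta}
\frac1\ell\ge\beta+\frac{D^2}m,\qquad\text{where }\beta=\max\Big\{\frac76,\ \frac{5m-1}{4m}\Big\}.
\end{equation}
Since $8(2m+1)(5m-1)-20m(4m+1)=4m-8\ge0$, we also have
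\begin{equation}\label{eq:betab}
\frac{5(4m+1)}{8(2m+1)}\le\beta<\frac54 .
\end{equation}

\head{Step 4: proof of (\ref{eq:Q}).} Let $p$ be the number of positive factors.

\emph{Case 1: $p=0$ or $m=1$.} If $p=0$, the second inequality in (\ref{eq:two}), with $n=km$ and zeros added if needed, gives $Q\le1/c_{km}\le M$. If $m=1$, the substitution $x\mapsto1-x$ turns a positive factor into a negative one and preserves $L$, so the same bound holds.

\emph{Case 2: $k=1$.} By (\ref{eq:any}), $Q=\ell+\ell D^2\le\ell+m(1-\ell)\le m\le M$.

\emph{Case 3: $k=2$, $m\ge2$, $p\ge1$.} Let $\ell,D$ belong to a positive factor and $D'$ to the other factor. Put $M'=m$ if $m\ge3$, and $M'=2.1$ if $m=2$. Then $M'\le M$. By (\ref{eq:any}) it suffices to show
\[
\ell\big(1+(D+D')^2\big)\le M'(1+D'^2/m).
\]
The difference of the two sides is a quadratic in $D'$ with leading coefficient $M'/m-\ell>0$. Its discriminant is nonpositive exactly when
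\begin{equation}\label{eq:disc}
M'\ell D^2\le(M'-m\ell)(M'-\ell).
\end{equation}
Recall that $\ell D^2=mg(1-\ell)$. If $m\ge3$, then (\ref{eq:g}) gives $mg\le m-\ell$, and (\ref{eq:disc}) follows.

If $m=2$, put $X=\sqrt{1-\ell}\in(0.7,1)$. Then $g\le2X/(1+X)$, so $\ell D^2\le4X^3/(1+X)$. Hence (\ref{eq:disc}) follows from the positivity of
\begin{align*}
q(X)&=(1+X)(0.1+2X^2)(1.1+X^2)-8.4X^3\\
&=2X^5+2X^4-6.1X^3+2.3X^2+0.11X+0.11 .
\end{align*}
We have $q(3/4)=0.020234375$ and $q'(3/4)=-0.1946875$. On $[0.7,1]$ the function $q''=40X^3+24X^2-36.6X+4.6$ is increasing, and $q''(0.7)=4.46$. With $h=X-3/4$, Taylor's formula gives $q(X)\ge0.02-0.2|h|+2h^2>0$.

\emph{Case 4: $k\ge3$, $m\ge2$, $p\ge1$.} By (\ref{eq:cd}) it suffices to show $eQ\le km+\frac32$. Let $W$ be the product of the positive factors and $E$ the sum of their $D_j$. Form $S$ and $\Pi$ as in Step 1 from all variables of the negative factors. Then $Q=W(1+(E+S)^2)/\Pi$. Whenever $1/W\ge b+E^2/\mu$ with $b,\mu>0$, the Cauchy--Schwarz inequality $(E+S)^2\le(b+E^2/\mu)(\mu+S^2/b)$ gives
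\begin{equation}\label{eq:elim}
Q\le(W+\mu+S^2/b)/\Pi .
\end{equation}
We also note that, for $B\ge1$, the function $s\mapsto(s/B)e^{\lambda/s}-s$ is nonincreasing, because $e^y(1-y)\le1$.

Suppose $p=1$. By (\ref{eq:beta}) we may take $b=\beta$ and $\mu=m$, and $W\le1/2$. Apply (\ref{eq:exp}) with $n=(k-1)m$ and $\lambda=\beta(m+\frac12)$. This gives $eQ\le(s/\beta)e^{\lambda/s}$, where $s=(k-1)m+\frac12$. We need
\[
(s/\beta)e^{\lambda/s}-s\le m+1 .
\]
By monotonicity it is enough to check this at $s=2m+\frac12$. There it reads $e^y\le3y$, with $y=\beta(2m+1)/(4m+1)$. By (\ref{eq:betab}), $y\in[5/8,1]$. The inequality holds at both ends of this interval, since $e^{5/8}<1.87<15/8$ and $e<3$. By convexity it holds throughout.

Suppose $p\ge2$, and put $\sigma=3\beta/4<1$. We show by induction on $p$ that
\begin{equation}\label{eq:merge}
1/W\ge1+\sigma E^2/m .
\end{equation}
For two positive factors write $a,a'$ for their values of $D/\sqrt m$. By (\ref{eq:beta}), and by (\ref{eq:two}) with $c_2=3/4$,
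\[
1/W\ge(\beta+a^2)(\beta+a'^2)\ge\tfrac34\beta^2+\sigma(a+a')^2 .
\]
Since $\frac34\beta^2\ge49/48$, this proves the base case. For the step, let the factors already treated have reciprocal product $A\ge\max\{4,1+\sigma a^2\}$. Let the new factor have reciprocal $A'\ge\max\{2,\beta+a'^2\}$. Then
\[
1+\sigma(a+a')^2\le1+\tfrac32\sigma a^2+3a'^2\le\tfrac32A+3A'-4\le AA'.
\]
The last inequality is $(A-3)(A'-\frac32)\ge\frac12$. This proves (\ref{eq:merge}).

So (\ref{eq:elim}) holds with $b=1$, $\mu=4m/(3\beta)$ and $W\le1/4$. By (\ref{eq:betab}), $\mu\le\frac{16}{15}(m+\frac14)$. Hence $\lambda:=\frac{16}{15}(m+\frac12)\ge W+\mu$. Now (\ref{eq:exp}) with $n=(k-2)m$ gives $eQ\le se^{\lambda/s}$, where $s=(k-2)m+\frac12$. We need $se^{\lambda/s}-s\le2m+1$. It is enough to check this at $s=m+\frac12$, where it reads $e^{16/15}\le3$. This is true, as $\log3>1.09$. (\textbf{Q.E.D})

\medskip
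$\bullet$ \textbf{Proof of Lemma 2:} Write $f=f_v=wF$ and $M=1/\theta(k,m)$. We may assume that $f$ is not constant. Since $f$ is affine in each argument and has values in $[0,1]$, we then have $0<f<1$ on the open cube. Substitute $x_i=\sin^2\xi_i$ and put $\psi=\arcsin\sqrt f$. By the chain rule,
\[
\Big(\sum_i\Big|\frac{\partial\psi}{\partial\xi_i}\Big|\Big)^2=\frac{L(f)^2}{f(1-f)}=\frac{wL(F)^2}{F(1-wF)} .
\]
If $wM\le1$, Lemma 1 bounds this by $(wM-wF)/(1-wF)\le wM$. In any case it bounds it by $kmw(1-F)/(1-wF)\le kmw$. So $\psi$ is $\sqrt{\gamma_v}$-Lipschitz in the maximum norm of $\xi$. By continuity this extends to the closed cube.

Suppose that both sides of the inequality equal $c>0$. Let $\xi(s)$, $0\le s\le1$, be the segment joining the angle vectors of $z$ and $z'$. Along it $\psi$ is $c$-Lipschitz in $s$ and changes by exactly $c$, so it is affine. Thus, for some $\psi_0$,
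\[
f\big(\sin^2\xi(s)\big)=\sin^2(\psi_0\pm cs)\qquad(0\le s\le1).
\]
Both sides are entire functions of $s$, so the identity holds for all real $s$. The point $\sin^2\xi(s)$ always lies in the cube, and the right side takes the values $0$ and $1$. Hence $v$ is not damped. (\textbf{Q.E.D})

\medskip
$\bullet$ \textbf{Proof of Theorem 1:} The argument combines weighted maximum norms, as in \cite{BT}, with a compactness argument in the manner of \cite{Ed}.

Put $\Lambda_v=\sqrt{\gamma_v}$. Let $\kappa_v$ be the largest product $\Lambda_{v_1}\cdots\Lambda_{v_j}$ over walks $v_0\to\dots\to v_j=v$, where the empty product is $1$. Deleting a simple cycle from a walk does not decrease the product, so the maximum exists. We have $\kappa_v\ge1$, and $\Lambda_v\kappa_u\le\kappa_v$ for each edge $u\to v$.

Let $I^*$ be a supported model, which exists by Section 4. Let $x^*$ be its vector of node values, and let $z_v^*$ be the corresponding argument vector of $f_v$.

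\head{Claim:} Let $x^1,x^2,\dots$ be vectors of node values in $[0,1]$. Suppose that for $n\ge2$ each $x_v^n$ is a value of $f_v$ in which every argument belonging to a node $u$ equals $x_u^n$, $x_u^{n-1}$ or $x_u^*$. Then $x^n\to x^*$.

\smallskip
Put $h_v=\limsup_n\delta(x_v^n,x_v^*)$ and $H=\max_vh_v/\kappa_v$. Suppose that $H>0$, and let $v$ attain the maximum. Pass to a subsequence along which $\delta(x_v^n,x_v^*)\to h_v$ and the arguments of $f_v$ converge to some $z$. Then $\delta(z,z_v^*)\le h_u$ for some edge $u\to v$. By Lemma 2,
\[
h_v=\delta\big(f_v(z),f_v(z_v^*)\big)\le\Lambda_v\delta(z,z_v^*)\le\Lambda_vh_u\le\Lambda_v\kappa_uH\le\kappa_vH=h_v .
\]
Equality holds throughout. So $v$ is not damped, $\Lambda_v=\kappa_v/\kappa_u$, and $u$ also attains $H$. Repeating the argument backwards from $u$, we find a simple cycle of undamped nodes whose gain is $1$. This contradicts the hypothesis and proves the Claim.

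\smallskip
Let $x^n$ be the node values computed in sweep $n$. For $n\ge2$, an argument is taken from $x^{n-1}$ if its atom is chosen, and from $x^n$ otherwise. So the Claim applies. The values of the atoms are continuous functions of $x^n$, and hence they converge to $I^*$.

The node values of any supported model of $P$ form a constant sequence to which the Claim applies. So $I^*$ is the only supported model. Now let $I$ be a supported model of $P^{I^*}$, and let $x_{r,i}$ be the $i$-th endpoint of the value of the reduct of $r$ under $I$. Then $x_v$ is a value of $f_v$ in which the arguments under \emph{not} come from $x^*$ and the others from $x$. The Claim gives $x=x^*$, so $I=I^*$. Thus $I^*$ is an answer set, and there is no other.

Finally, suppose that all simple cycles have gain less than $1$. For some $\rho\in(0,1)$ the numbers $\Lambda_v/\rho$ still have product at most $1$ on every simple cycle. Define $\kappa$ from these numbers, so that $\Lambda_v\kappa_u\le\rho\kappa_v$ on all edges. By Lemma 2, the errors $e_n=\max_v\delta(x_v^n,x_v^*)/\kappa_v$ satisfy $e_n\le\rho\max\{e_n,e_{n-1}\}$. Therefore $e_n\le\rho e_{n-1}$. (\textbf{Q.E.D})

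\medskip
$\bullet$ \textbf{Proof of Corollary 1:} On the chosen atoms, the iteration coincides with that of a program in which all atoms are chosen and each $a$ has one rule, of type $(k_a+1,1)$ and weight $[G_{a,1},G_{a,2}]$. We have $\theta(k_a+1,1)=c_{k_a+1}$. So all nodes of this program are damped and have gain at most $1$, and Theorem 1 applies. For optimality, take the one-atom program in Case A of the proof of Theorem 3, with $m=1$ and $k=k_a+1$. (\textbf{Q.E.D})

\medskip
$\bullet$ \textbf{Proof of Theorem 2:} Give every proper rule the type $(k,m)$. All nodes are damped and have gain at most $w/\theta(k,m)\le1$, so Theorem 1 applies. Put $e_n=\delta(x^n,x^*)$. Then $e_1\le\pi/2$, and by (\ref{eq:factor}) the error of every atom after sweep $n$ is at most $me_n$.

If $w<\theta(k,m)$, the last paragraph of the proof of Theorem 1 works with $\kappa_v=1$ and $\rho=\sqrt{w/\theta(k,m)}$. This gives (i).

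For (ii), fix $h=\epsilon/m$. The functions $f_v$ arising in $\PP(k,m,w)$ have finitely many shapes. Each shape has the parameter $w_v\in[0,w]$ and at most $k$ parameters $\alpha\in[0,1]$. The ratio
\[
\delta\big(f_v(z),f_v(z')\big)\big/\max\{\delta(z,z'),h\}
\]
is continuous in $z$, $z'$ and the parameters, and it is less than $1$ by Lemma 2. By compactness it is at most some $\rho<1$ that depends only on $k,m,w,\epsilon$. Hence $e_n\le\rho\max\{e_n,e_{n-1},h\}$, and so $e_n\le\max\{h,\rho^{n-1}\pi/2\}$. This bounds the number of sweeps.

For the running time, combine the facts of each atom, choose all atoms, and use the standard start. After a bounded number of sweeps, each endpoint is given by an arithmetic expression of bounded size in the weights and the combined facts. So exact rational arithmetic takes polynomial time. (\textbf{Q.E.D})

\medskip
$\bullet$ \textbf{Proof of Theorem 3:} We write a number for the corresponding exact interval.

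Let $k=1$. Since $c_m\ge1/m$, we have $mw>1$. Take $m$ copies of $a\from{w}a$. The equation $y=1-(1-wy)^m$ has the solution $0$. It also has a solution in $(0,1)$, because its right side has slope $mw>1$ at $0$ and is less than $1$ at $1$. Both solutions give supported models, and a sweep fixes every supported model. This proves (i) for $k=1$. For $k\ge2$, part (i) follows from (ii).

From now on $k\ge2$. Consider a normal program with exact weights and no cycle of positive edges. Its reducts are acyclic and have exact weights. So its supported models are exact and coincide with its answer sets, and by Section 4 there is at least one.

A \emph{gadget} is an acyclic normal program with exact rational weights that obeys the bounds of $\PP(k,m,w)$. It has one output atom and one or two input atoms, whose rules are supplied from outside. Every path from an input to the output must pass through \emph{not}. The \emph{signal} of an atom is the image of its value under an increasing homeomorphism of $[0,1]$, specified below. We construct numbers $0\le s_0<s_1<s_2<s_3<1$ and gadgets $N,U_1,U_2$. Their output signals are always at least $s_0$, and for input signals in $[s_0,1]$ they satisfy:

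(G1) $N(x,x')>s_3$ if $x,x'\le s_1$, and $N(x,x')<s_1$ if $\max\{x,x'\}\ge s_3$.

(G2) $U_i(x)>s_3$ if $x\le s_i$, and $U_i(x)<s_1$ if $x\ge s_{i+1}$, for $i=1,2$.

\noindent The use of an iterated map to restore signals goes back to von Neumann \cite{vN}.

\head{Case A: $w>c_d$, where $d=km$.} Every atom is defined by $m$ copies of one rule. An atom of value $y$ has the signal $x=1-(1-y)^{1/m}$, which is the value of each copy. So \emph{not} applied to the atom gives $(1-x)^m$. Fix a rational $u$ with $c_d<u\le w$. A rule of weight $u$ whose body has $k$ copies of such a literal computes $g(x)=u(1-x)^d$.

Let $p$ be the fixed point of $g$. Since $u>c_d$, we have $g(\frac1{d+1})>\frac1{d+1}$, so $p>\frac1{d+1}$ and $|g'(p)|=dp/(1-p)>1$. The increasing map $G=g\circ g$ satisfies $G(0)>0$, $G(1)<1$ and $G'(p)>1$. It therefore has fixed points $p_0<p<p_1$ in $(0,1)$. We have
\[
G'(x)=d^2u^2\big((1-x)-u(1-x)^{d+1}\big)^{d-1},
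\]
and the expression in the large brackets is nonnegative and strictly concave. So $G'=1$ has at most two solutions, and by Rolle's theorem $G$ has no further fixed point. Orbits of $G$ are monotone and $p$ is repelling. Hence $G^n\to p_0$ on $[0,p)$ and $G^n\to p_1$ on $(p,1]$, uniformly on compact subsets.

Take the one-atom program with $m$ copies of $a\from{u}\naf a,\dots,\naf a$, each with $k$ body literals. From the standard start it produces the signals $g^n(0)$. Since $g(0)=u>p$, the even terms tend to $p_0$ and the odd terms to $p_1$. So the iteration does not converge.

For the gadgets, choose $p_0<t_1<t_2<p$ such that the numbers $u_i=p/(1-t_i)^d<u$ are rational. Put $h(x,x')=u_1(1-x)^m(1-x')^{d-m}$, which one rule computes. Then $h(p_0,p_0)>p$. Since $d-m\ge m$, taking $t_1$ close enough to $p_0$ also gives
\[
h(p_0,p_1)\le h(p_1,p_0)<p .
\]
Put $s_0=p_0-\eta$, $s_1=p_0+\eta$, $s_2=(t_1+t_2)/2$ and $s_3=p_1-\eta$. For small $\eta>0$ we have $s_0\ge0$, $s_1<t_1$, $t_2<s_3$ and
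\[
h(s_1,s_1)>p,\qquad h(s_3,s_0)<p,\qquad h(s_0,s_3)<p .
\]
Let $N=G^n\circ h$ and $U_i(x)=G^n(u_i(1-x)^d)$, where $G^n$ is computed by a chain of $2n$ atoms. For large $n$ these satisfy (G1) and (G2), and their outputs are at least $G^n(0)>s_0$.

\head{Case B: $w>1/m$.} Here $m\ge2$, and the signal of an atom is its value. Fix a rational $u$ with $1/m<u\le w$. Then $m$ copies of $y_{j+1}\from{u}y_j,\naf z$ compute $y_{j+1}=A_z(y_j)$, where
\[
A_z(y)=1-\big(1-u(1-z)y\big)^m .
\]
This function is nonincreasing in $z$. It is nondecreasing and concave in $y$, with slope $\lambda_z=mu(1-z)$ at $0$. Since $mu>1$, there is $b\in(0,1)$ with $A_b(b)>b$. Then $\lambda_b>1$.

Let $0<t<t'\le b$. Choose a rational $\lambda$ with $1<\lambda_{t'}<\lambda<\lambda_t$, and a rational $\bar y\in(0,b]$ with $A_t(y)\ge\lambda y$ on $[0,\bar y]$. By concavity, $A_b(y)\ge\min\{y,b\}\,A_b(b)/b$. So some number $n'$ of applications of $A_b$ carries $\bar y$ above $b$. Start a chain of $n+n'$ steps from the fact $y_0=\bar y\lambda^{-n}$. If $z\le t$, then $y_n\ge\bar y$, and so $y_{n+n'}>b$. If $z\ge t'$, then $y_{n+n'}\le\bar y\lambda^{-n}\lambda_{t'}^{n+n'}$, which is less than $b/4$ for large $n$. Fix such an $n$, and call this gadget with input $z$ and output $y_{n+n'}$ by the name $H_{t,t'}$.

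Put $(s_0,s_1,s_2,s_3)=(0,b/4,b/2,b)$ and $U_i=H_{s_i,s_{i+1}}$. Then (G2) holds. For $N$, define $z$ by the two rules $z\from{u}x$ and $z\from{u}x'$, and apply $H_{ub/2,\,ub}$ to $z$. Since $u\max\{x,x'\}\le z\le u(x+x')$, property (G1) holds.

Now identify the output of $U_1$ with its input $z$. Then $z$ depends on itself and lies on every cycle, so $\{z\}$ is the only smallest assumption set. From the standard start, the values of $z$ lie alternately above $s_3$ and below $s_1$. So the iteration does not converge.

\head{Several answer sets.} In either case, join two copies of $U_1$ in a loop. The continuous map $U_1\circ U_1$ sends each of $[s_0,s_1]$ and $[s_3,1]$ into itself. So it has a fixed point in each, and these give two answer sets. This completes (ii).

\head{Hardness.} We reduce from \textsc{Pure-Circuit}, which is PPAD-complete \cite[Theorem 2.1]{DFHM}. An instance is a circuit, possibly cyclic, in which every vertex is the output of exactly one gate. The task is to label the vertices with $0$, $1$ or $\bot$ so that the following conditions hold.

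A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.

A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Create an atom for each vertex. Replace a NOR gate by $N$. Replace a PURIFY gate with input $x$ by the two outputs $U_1(U_1(x))$ and $U_1(U_2(x))$. The resulting program has linear size, lies in $\PP(k,m,w)$, and has no cycle of positive edges. In any answer set, all vertex atoms have signals in $[s_0,1]$.

By (G2), both outputs of a PURIFY gate are below $s_1$ if $x\le s_1$, and both are above $s_3$ if $x\ge s_3$. Moreover, the first output is above $s_3$ if $x\ge s_2$, and the second is below $s_1$ if $x\le s_2$. By compactness there is $\zeta>0$ such that all these strict inequalities, and those in (G1), hold with a margin of $2\zeta$. Choose $\epsilon>0$ so that an error of $\epsilon$ in a value changes the signal by at most $\zeta$.

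Given an interpretation within $\epsilon$ of an answer set, compute signals from its lower endpoints. Label a vertex $0$ if its signal is at most $s_1-\zeta$, label it $1$ if its signal is at least $s_3+\zeta$, and label it $\bot$ otherwise. A label $0$ implies that the true signal is at most $s_1$, and a label $1$ that it is at least $s_3$. Conversely, a true signal below $s_1-2\zeta$ is labelled $0$, and one above $s_3+2\zeta$ is labelled $1$. So all gates are satisfied. After shrinking $\epsilon$, the two cut-off points can be moved slightly so that they correspond to rational values of atoms. The labels are then computable in polynomial time. (\textbf{Q.E.D})

\medskip
$\bullet$ \textbf{Proof of Theorem 4:} Let $I$ be an answer set of $P$. It is a supported model, so for each contested atom $I(a)$ equals $J_I(a)$ or $\neg J_I(\neg a)$. Keep the rules of a side for which this equality holds. Then $I$ is a supported model of the resulting selection. By Theorem 1 it is the only one, and it is the limit of NMI iteration on that selection.

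For the last statement, take the rule $a\from{[0,w]}\naf\neg a$ and the fact $\neg a\from{[0,w/2]}$. If $I(a)=[a_1,a_2]$, the supported model equation is
\[
I(a)=[0,wa_2]\ok[1-w/2,1].
\]
Both $[0,0]$ and $[1-w/2,1]$ solve it. Their reducts consist of facts, so both are answer sets. The union of $t$ disjoint copies of this program has $2^t$ answer sets. (\textbf{Q.E.D})

\end{document}
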